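# The Worst-Case Controller Order for Linear $H_\infty$ Fault Recovery in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the limits of $H_\infty$ fault recovery for an agent that must reproduce the output of its fault-free auxiliary model. Gallehdari, Meskin and Khorasani meet this requirement with a static law and tune its remaining freedom to attenuate disturbances. We determine how far their design can be improved by linear time-invariant laws with $r$ states. Let $\nu$ be the dimension of the maximal output-nulling controlled invariant subspace of the faulty agent. Whenever static recovery is possible, a standard virtual actuator with $\nu$ states reaches the unconstrained $H_\infty$ infimum. We show that in the worst case none of these states can be saved, even for agents with one output and two actuators, one of which fails.

**a)** For every $n\ge2$ there are $n$-state agents with $\nu=n-1$, depending on a parameter $\epsilon$, whose best gain at order $r\le n-1$ is $\Theta(\epsilon^{-(n-1-r)})$ as $\epsilon\to0$.

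**b)** This lower bound persists when a fixed output mismatch gain below one is tolerated.

**c)** For every $r\ge0$ and $\theta\in(0,1)$, it is NP-hard to approximate the best gain at order $r$ within the factor $2^{S^{1-\theta}}$, where $S$ is the bit length of the data. This holds already for $\nu=r+1$, with the numbers of states and disturbance channels unrestricted.

## I. Introduction

A vehicle that loses an actuator during a cooperative mission must keep producing the output that its team expects, and it must still reject disturbances. Its reconfigured controller is designed and run on board. It therefore matters how many states this controller needs and how hard it is to compute.

In [1], each follower tracks a virtual auxiliary system that runs the consensus protocol. After a fault, the geometric approach [2] provides static gains that decouple the auxiliary input from the output error. A linear matrix inequality (LMI) with a block diagonal variable then selects among these gains by minimizing an upper bound on the $H_\infty$ gain. The distance from the optimum is not estimated there. One might expect it to be small, since without the decoupling requirement static state feedback is $H_\infty$ optimal [3] and is found by an LMI.

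The link between reconfiguration and disturbance decoupling, together with the virtual actuator, is developed in [4]. Optimization over decoupling feedbacks is studied in [5], [6], and [6] computes stationary points of a bilinear formulation. Optimal controllers are known to need high order in decentralized $H_\infty$ control [7] and in $\ell_1$ state feedback [8].

On the computational side, several constrained design problems are NP-hard [9]. Static output feedback stabilization was recently shown to be NP-hard [10]–[12] and complete for the existential theory of the reals [13]. Scalar $H_\infty$ model reduction is NP-hard as well [14].

The problem considered here differs from these in three respects. (i) The whole state is measured and a feasible static law is available, whereas in [10]–[13] feasibility itself is hard. (ii) The hardness concerns approximation within an almost exponential factor, whereas [14] concerns high-accuracy optimization. (iii) The lower bounds hold up to one state below the order at which the problem becomes convex. To our knowledge, neither order lower bounds nor complexity lower bounds were known for the problem of [1].

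The main contributions are as follows. All of them concern linear time-invariant (LTI) laws.

1. We construct $n$-state agents on which every controller state below $n-1$ costs a factor of order $1/\epsilon$, even under approximate output matching (Theorem 1). Thus $n-1$ is exactly the worst-case order needed for any bounded performance ratio.
2. Static laws can lose a factor $2^{n-4}$ on agents whose matrix entries all lie in $\{0,1,-1/16\}$ (Corollary 1).
3. At every order $r$, finding an approximately optimal law is NP-hard on agents for which order $r+1$ requires only an LMI (Theorem 2).

Section II defines the problem and records the matching upper bound, which is standard. Section III proves the lower bounds. Section IV gives a two-state example, and Section V concludes.

## II. Background and Problem Definition

### A. The Faulty Agent and Its Auxiliary System

In [1], a follower with matrices $(A,B,B_\omega,C)$ and $n$ states is paired with the auxiliary system
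$$\dot x^a=Ax^a+Bv,$$
where $v$ is generated by the consensus protocol. After a fault, the usable input matrix $B^r$ consists of the surviving columns of $B$, scaled by their effectiveness. Stuck actuators are offset by a constant command, and they do not occur in our constructions.

If $x^f$ is the state of the faulty agent, the error $\xi=x^f-x^a$ obeys
$$\dot\xi=A\xi+B^ru-Bv+B_\omega\omega,\qquad z=C\xi. \tag{1}$$
As in [1], $v$ is treated as an arbitrary measured signal, so the communication graph plays no further role. Let $\mathcal V^*$ be the maximal $(A,B^r)$ controlled invariant subspace in $\operatorname{Ker}C$, and put $\nu=\dim\mathcal V^*$. We assume $C\neq0$, so that $\nu\le n-1$.

### B. Notations and Preliminaries

For a polynomial $g$, $\|g\|_1$ is the sum of the moduli of its coefficients. A real polynomial is Hurwitz if all its roots have negative real parts. For a transfer matrix, $\|\cdot\|_\infty$ is the supremum of the spectral norm over the open right half-plane.

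**Fact 1 (Bernstein).** If a polynomial $P$ of degree at most $k$ satisfies $|P|\le R$ on $[0,\epsilon]$, then
$$|P(s)|\le R\,\bigl(1+2|2s/\epsilon-1|\bigr)^k\qquad\text{for all }s\in\mathbb C .$$

To see this, write $2s/\epsilon-1=(w+1/w)/2$ with $|w|\ge1$ and apply the maximum principle to $w^{-k}P$.

**Fact 2** ([15, Problem LO4]). The following problem, positive one-in-three SAT, is NP-complete. Given $M$ three-element subsets of $\{1,\dots,N\}$, decide whether some $\beta\in\{0,1\}^N$ satisfies $\sum_{i\in I}\beta_i=1$ for each given subset $I$.

### C. Problem Definition

A *law of order $r$* is an LTI system
$$\dot\eta=A_c\eta+B_c\xi+E_cv+G_cx^a,\qquad u=C_c\eta+K_1\xi+K_2v+K_3x^a,\qquad \eta\in\mathbb R^r. \tag{2}$$
The law may read the auxiliary state, and that state is not counted in its order. This only strengthens the lower bounds, as none of the laws constructed below reads $x^a$.

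**Definition 1.** The law (2) is *stabilizing* if the characteristic polynomial $\Delta$ of
$$\mathcal A=\begin{bmatrix}A+B^rK_1&B^rC_c\\ B_c&A_c\end{bmatrix}$$
is Hurwitz. Its *gain* $\gamma$ is the $H_\infty$ norm from $\omega$ to $\xi$. Its *mismatch* $\delta\in[0,\infty]$ is the $H_\infty$ norm from $v$ to $z$, including the path through $x^a$. A *recovery law* is a stabilizing law with $\delta=0$.

Let $\gamma_r$ be the infimum of the gain over recovery laws of order $r$. It is nonincreasing in $r$, because disconnected stable states can be added to any law. The unconstrained benchmark is
$$\gamma^\star=\inf\bigl\{\|(sI-A-B^rF)^{-1}B_\omega\|_\infty:\ A+B^rF\text{ is Hurwitz}\bigr\}.$$
The design of [1] returns a recovery law $u=K_1\xi+K_2v$, so its gain is at least $\gamma_0$. It requires the following assumption.

**Assumption 1.** A recovery law of the form $u=K_1\xi+K_2v$ exists.

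The next statement combines the virtual actuator idea [4] with the optimality of static state feedback [3]. It is included to show that the lower bounds are sharp.

**Proposition 1.** *Under Assumption 1, $\gamma_r=\gamma^\star$ for all $r\ge\nu$.*

**Proof.** Let $\mathcal V$ be the reachable subspace of $(A+B^rK_1,\ B^rK_2-B)$. It is controlled invariant and lies in $\operatorname{Ker}C$, so $\dim\mathcal V\le\nu$. For any stabilizing $F$, use the law with state $\eta\in\mathcal V$ given by
$$\dot\eta=(A+B^rK_1)\eta+(B^rK_2-B)v,\qquad u=K_1\eta+K_2v+F(\xi-\eta).$$
Then $e=\xi-\eta$ satisfies $\dot e=(A+B^rF)e+B_\omega\omega$, and $z=Ce$. This is a recovery law with the same gain as $F$, so $\gamma_\nu\le\gamma^\star$.

Conversely, suppose that a stabilizing law (2) has gain below $g$. The bounded real lemma provides a positive definite matrix with blocks $X_{ij}$ that solves the closed-loop Riccati inequality. With $F=K_1+C_cX_{21}X_{11}^{-1}$, the leading block of that inequality reads
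$$(A+B^rF)X_{11}+X_{11}(A+B^rF)^{\mathrm T}+g^{-2}B_\omega B_\omega^{\mathrm T}+X_{11}^2<0 .$$
Hence $\gamma^\star<g$. ∎

## III. Lower Bounds for $H_\infty$ Control Reconfiguration

Both lower bounds use one family of agents. Fix $\nu\ge1$ and $0<\epsilon\le1$, and write $\sigma=s+\epsilon$. Let $a$ be a monic polynomial of degree $h\ge1$ whose roots are real and at least $1$. Let $w_1,\dots,w_p$ be real polynomials of degree less than $h$.

We identify polynomials of degree less than $h$ with their coefficient vectors, so that $e_1$ is the polynomial $1$. Let $A_0$ be the companion matrix that represents multiplication by $s$ modulo $a$.

The agent has $n=\nu+h$ states and two actuators, and the second actuator suffers an outage. With $\xi=(\zeta,x)\in\mathbb R^\nu\times\mathbb R^h$, its error dynamics (1) are
$$
\begin{aligned}
\dot\zeta_1&=-\epsilon\zeta_1+u-v_1,\qquad \dot\zeta_k=-\epsilon\zeta_k+\zeta_{k-1}\quad(2\le k\le\nu),\\
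\dot x&=A_0x+e_1(u-v_1-v_2)+\textstyle\sum_{j=1}^p w_j\omega_j,\qquad z=x_h .
\end{aligned}\tag{3}
$$
The surviving actuator can replace the lost one, but in doing so it excites the slow chain $\zeta$.

The vector $(sI-A_0)^{-1}w$ consists of the coefficients, in $t$, of
$$\frac{w(t)a(s)-w(s)a(t)}{(s-t)\,a(s)} . \tag{4}$$
Indeed, multiplying (4) by $s-t$ gives $w(t)$ modulo $a(t)$. In transfer function form, (3) therefore gives
$$a\,z=u-v_1-v_2+\textstyle\sum_jw_j\omega_j,\qquad \sigma^k\zeta_k=u-v_1. \tag{5}$$

The pair $(A,B^r)$ is controllable, since its two blocks are controllable and have disjoint spectra. The relative degree from $u$ to $z$ is $h$, so $\mathcal V^*=\{x=0\}$ has dimension $\nu$. Assumption 1 holds with $u=v_1+v_2+Kx$ for any row $K$ that makes $A_0+e_1K$ Hurwitz.

For a given law, let $U_j$ and $V$ be the closed-loop transfer functions to $u$ from $\omega_j$ and from $v_2$, respectively.

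**Lemma 1.** *Apply to (3) a stabilizing law of order $r$ with gain $\gamma$ and finite mismatch. There are polynomials $d$ and $P_j$, with $\deg d\le h+r$ and $\deg P_j<h+r$, such that*
$$V=\sigma^\nu d/\Delta,\qquad U_j=\sigma^\nu P_j/\Delta .$$
*Moreover,*
$$|U_j(s)|\le\gamma\,(2\epsilon)^\nu\qquad\text{for }0\le s\le\epsilon. \tag{6}$$
*For a recovery law, $d=\Delta/\sigma^\nu$ is monic and Hurwitz, and $U_j=P_j/d$.*

**Proof.** The transfer function from $\omega_j$ to $\zeta_\nu$ is $U_j/\sigma^\nu$. It can be written with denominator $\Delta$, which defines $P_j$. Its modulus is at most $\gamma$ in the closed right half-plane, which gives (6).

The second column of $B$ acts only on the $x$ block, so the transfer function from $v_2$ to $x^a$ has denominator $a$. Hence $V/\sigma^\nu$, the transfer function from $v_2$ to $\zeta_\nu$, can be written with denominator $a\Delta$. By (5) and the finite mismatch, $(V-1)/a$ is bounded in the right half-plane. So $V$ has no pole at a root of $a$, and $d=\Delta V/\sigma^\nu$ is a polynomial.

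The degree bounds hold because $\deg\Delta=\nu+h+r$, $V$ is proper, and $U_j$ is strictly proper. For a recovery law $V=1$, which gives the last claim. ∎

### A. The Cost of Each Missing Controller State

**Theorem 1.** *Let $n\ge2$ and $0<\epsilon\le1$. Consider the agent (3) with $\nu=n-1$, $a=s-1$, $p=1$ and $w_1=1$. For $0\le r\le n-1$:*

*(a) every stabilizing law of order $r$ with mismatch $\delta<1$ has gain*
$$\gamma\ \ge\ (1-\delta)\,2^{-n-3r}\,\epsilon^{-(n-1-r)};$$

*(b) some recovery law of order $r$ has gain at most $4^n\,\epsilon^{-(n-1-r)}$.*

*In particular, for fixed $n$, both $\gamma_r$ and $\gamma_r/\gamma^\star$ are $\Theta(\epsilon^{-(n-1-r)})$ as $\epsilon\to0$.*

**Proof.** We prove (a) in Part A and (b) in Part B, and drop the index $j$.

**Part A.** By (5), $|V(s)-1|\le\delta|s-1|$ in the closed right half-plane. Thus $V(1)=1$, and $|V|\ge1-\delta>0$ on the disc $|s-1|\le1$.

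By Lemma 1, $d$ has no root in this disc. Each root $\lambda$ of $d$ therefore satisfies $|s-\lambda|\le2|1-\lambda|$ for $0\le s\le1$. Since $\deg d\le r+1$, we obtain $|d(s)|\le2^{r+1}|d(1)|$ on $[0,1]$. As $P=dU/V$, the bound (6) yields
$$|P(s)|\le\frac{2^{r+1}(2\epsilon)^{n-1}\gamma}{1-\delta}\,|d(1)|\qquad\text{for }0\le s\le\epsilon .$$

The transfer function $(U+1)/(s-1)$ from $\omega$ to $z$ is stable. Hence $U(1)=-1$ and $|P(1)|=|d(1)|\neq0$. Since $\deg P\le r$, Fact 1 at $s=1$ gives
$$1\le\Bigl(\frac4\epsilon\Bigr)^r\,\frac{2^{r+1}(2\epsilon)^{n-1}\gamma}{1-\delta},$$
which is (a).

**Part B.** Put
$$c=\frac{2^{r+1}}{(1+\epsilon)^r},\qquad q=\frac{(s+1)^{r+1}-c\,\sigma^r}{s-1}.$$
Then $q$ is a monic polynomial of degree $r$. Consider the law
$$u=v_1+v_2-\frac{c\,\sigma^r}{q}\,z, \tag{7}$$
realized with $r$ states. It has $\Delta=\sigma^\nu(s+1)^{r+1}$ and zero mismatch, and it gives $U=-c\,\sigma^r/(s+1)^{r+1}$.

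On the imaginary axis, $\epsilon\le|\sigma|\le|s+1|$ and $|s\pm1|\ge1$. Hence
$$|U/\sigma^k|\le2^{r+1}\epsilon^{r-\nu}\quad(1\le k\le\nu),\qquad |(U+1)/(s-1)|\le2^{r+2}.$$
The gain is therefore at most $\sqrt n\,2^{r+2}\epsilon^{r-\nu}\le4^n\epsilon^{r-\nu}$, which is (b).

The final statement follows because $\gamma^\star=\gamma_{n-1}$ by Proposition 1. ∎

**Corollary 1.** *Let $n\ge2$, and consider $n$-state agents that satisfy Assumption 1.*

*(a) The supremum of $\gamma_r/\gamma^\star$ over such agents with $\gamma^\star>0$ is $1$ for $r\ge n-1$ and is infinite for $r\le n-2$.*

*(b) There is such an agent with all matrix entries in $\{0,1,-1/16\}$ and $\gamma_0\ge2^{n-4}\gamma^\star$.*

**Proof.** Part (a) follows from Proposition 1 and Theorem 1. For (b), take $\epsilon=1/16$. Then $\gamma_0\ge2^{-n}16^{n-1}$ and $\gamma^\star\le4^n$. ∎

### B. The Complexity of Reduced Order Reconfiguration

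One may accept the loss in Theorem 1 and ask only for a good law of the given order. We show in two steps that this is intractable. Lemma 2 converts the problem at order $\nu-1$ into the search for a Hurwitz polynomial that nearly satisfies prescribed linear equations. Lemma 3 encodes Fact 2 in such equations.

Let $r=\nu-1$ and $D=h+r$. Let $\ell_1,\dots,\ell_p$ be real linear functionals on polynomials that vanish on all multiples of $a$. Define
$$(H_jg)(s)=\ell_j\Bigl(t\mapsto g(t)\,\frac{a(s)-a(t)}{s-t}\Bigr).$$
This is a polynomial of degree less than $h$, and its coefficient of $s^{h-1}$ is $\ell_j(g)$. The definition gives $sH_jg-H_j(sg)=\ell_j(g)\,a$. Consequently,
$$g_1H_jg_2\equiv H_j(g_1g_2)\equiv g_2H_jg_1\pmod a. \tag{8}$$

**Lemma 2.** *Consider the agent (3) with $w_j=H_j(\sigma^\nu)$, and let $r=\nu-1$.*

*(a) For every recovery law of order $r$ with gain $\gamma$, the Hurwitz polynomial $d=\Delta/\sigma^\nu$ satisfies*
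$$|\ell_j(d)|\le\frac{22^D\,\epsilon\,\gamma}{|a(0)|}\,d(1),\qquad j=1,\dots,p .$$

*(b) Let $f=\prod_{i=1}^D(1+s/\lambda_i)$ with all $\lambda_i\ge1$. Let $Q$ be an upper bound on $2^D$, $p$, $\|a\|_1$, $\prod_i\lambda_i$, and all $|\ell_j(s^k)|$ with $k\le2D$. Then*
$$\gamma_r\le\frac{|a(0)|}{\epsilon}\sum_{j=1}^p|\ell_j(f)|+3Q^9 .$$

**Proof.** Part A derives an identity, Part B proves (a), and Part C proves (b).

**Part A.** For a recovery law, the transfer function from $\omega_j$ to $z$ is $(P_j+w_jd)/(ad)$. It is stable, so $a$ divides $P_j+w_jd$. By (8), $w_jd\equiv\sigma^\nu H_jd \pmod a$. Hence there is a polynomial $q_j$ with
$$P_j=a\,q_j-\sigma^\nu H_jd. \tag{9}$$
Here $\deg P_j<D$, while $\sigma^\nu H_jd$ has degree at most $D$ and its coefficient of $s^D$ is $\ell_j(d)$. Therefore $\deg q_j\le r$, and the coefficient of $s^r$ in $q_j$ is $\ell_j(d)$.

**Part B.** Divide (9) by $a$. Since $\nu=r+1$, the number $\ell_j(d)$ is the coefficient of $\sigma^r$ in the Taylor expansion of $P_j/a$ at $s=-\epsilon$.

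The polynomial $d$ has positive coefficients, so (6) gives $|P_j|\le\gamma(2\epsilon)^\nu d(1)$ on $[0,\epsilon]$. On the circle $|s+\epsilon|=\epsilon$ we have $|2s/\epsilon-1|\le5$. We also have $|a(s)|\ge|a(0)|$ there, because $\operatorname{Re}s\le0$. Fact 1 and Cauchy's estimate give
$$|\ell_j(d)|\le\epsilon^{-r}\,11^D\,\gamma(2\epsilon)^\nu\,d(1)/|a(0)| .$$
As $\nu\le D$, this proves (a).

**Part C.** Let $d=f\prod_i\lambda_i$. Since $a$ and $\sigma^r$ are coprime, we can write $d=aq-\sigma^r\phi$ with $\deg\phi<h$. The polynomial $q$ is then monic of degree $r$. By controllability, there is a row $K$ with $K(sI-A_0)^{-1}e_1=\phi/a$. The law
$$u=v_1+v_2+\frac{\sigma^r}{q}\,Kx,$$
realized with $r$ states, has $\Delta=\sigma^\nu d$ and zero mismatch. It is therefore a recovery law.

For this law, $P_j=\sigma^rK\operatorname{adj}(sI-A_0)w_j$. By (9), $\sigma^r$ divides $q_j$, so $q_j=\ell_j(d)\sigma^r$. Thus
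$$U_j=\sigma^r\,\frac{\ell_j(f)\,a-\sigma H_jf}{f}. \tag{10}$$

It remains to bound the closed-loop entries on the imaginary axis. There $|1+s/\lambda_i|\ge\max\{1,|s|\}/\lambda_i$. For any polynomial $g$ of degree at most $D$ we therefore have
$$|g/f|\le Q\|g\|_1,\qquad |\ell_j(g)|\le Q\|g\|_1,\qquad \|H_jg\|_1\le h\|a\|_1Q\|g\|_1\le Q^3\|g\|_1 .$$
Also $\|f\|_1\le Q$ and $\|\sigma^\nu\|_1\le Q$. There are three kinds of entries.

*i) The entries of $\zeta_1,\dots,\zeta_r$.* By (10), $|U_j/\sigma^k|\le Q^2(Q^3+Q^4)\le2Q^6$ for $0\le k\le r$.

*ii) The entry of $\zeta_\nu$.* Write $a=a(0)f+sg$, so that $\|g\|_1\le2Q^2$. Then
$$\frac{U_j}{\sigma^\nu}=\frac{\ell_j(f)a(0)}{\sigma}+\ell_j(f)\,\frac s\sigma\,\frac gf-\frac{H_jf}{f}.$$
Since $|\sigma|\ge\max\{\epsilon,|s|\}$, its modulus is at most $|\ell_j(f)a(0)|/\epsilon+3Q^5$.

*iii) The entries of $x$.* By (4), each entry of $(sI-A_0)^{-1}$ has the form $g/a$ with $\deg g<h$ and $\|g\|_1\le\|a\|_1$. Since $|a(s)|\ge\max\{1,|s|\}^h$, its modulus is at most $Q$. As $\|w_j\|_1\le Q^4$, each entry of $(sI-A_0)^{-1}(e_1U_j+w_j)$ has modulus at most $3Q^7$.

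There are $np=(D+1)p\le Q^2$ entries. The spectral norm is at most the sum of their moduli, which proves (b). ∎

Now take an instance of the problem in Fact 2 and an order $r\ge0$. Set
$$\mu=100N,\qquad h=3\mu N,\qquad D=h+r,\qquad p=2N+M,$$
and let $L\ge\max\{16D^2,p\}$ be an integer. For $i=1,\dots,N$ put
$$\tau_i=L^{3i},\qquad \kappa_i=L^{2\mu+9\mu i(i-1)/2},\qquad y_i(k)=k/\mu-(3i-2).$$
For a polynomial $g=\sum_kg_ks^k$, define
$$E_{i,m}(g)=\kappa_i^{-1}\sum_k y_i(k)^m\,g_k\tau_i^k,\qquad m=0,1,2,$$
with $0^0=1$. The functionals $\ell_1,\dots,\ell_p$ are
$$E_{i,0}(g)-g(1),\qquad E_{i,1}(g)-E_{i,2}(g),\qquad \sum_{i\in I}E_{i,1}(g)-g(1). \tag{11}$$
The first two are taken for every variable $i$, and the third for every given subset $I$.

Each $E_{i,m}(g)$ is a linear combination of $g(\tau_i)$, $g'(\tau_i)$ and $g''(\tau_i)$. Hence the functionals (11) vanish on all multiples of
$$a(s)=(s-1)^{h-3N}\prod_{i=1}^N(s-\tau_i)^3. \tag{12}$$

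Packing many conditions into one polynomial by separating frequencies is used in [10], [13], and fixed anchor values are used in [10]. The Boolean constraint here comes from a variance bound. It relies on the known representation of the normalized coefficients of a Hurwitz polynomial as the distribution of a sum of independent variables (see, e.g., [16]).

**Lemma 3.** *(a) Let $d$ be a monic Hurwitz polynomial with $|\ell_j(d)|\le d(1)/100$ for all $j$. Then rounding the numbers $t_i=E_{i,1}(d)/E_{i,0}(d)$ to the nearest integers solves the instance.*

*(b) If the instance has a solution, then some $f=\prod_{i=1}^D(1+s/\lambda_i)$ with $1\le\lambda_i\le L^{3N+2}$ satisfies $|\ell_j(f)|\le8D^3/L$ for all $j$.*

**Proof.**

**Part A.** Rescale $d$ so that $d(1)=1$, and fix $i$. Let $Z$ be a random variable with $\Pr(Z=k)=d_k\tau_i^k/d(\tau_i)$.

The polynomial $d$ is a product of linear and quadratic factors with positive coefficients. Hence $Z$ is a sum of independent variables with values in $\{0,1,2\}$. The variance of each of them is at most twice its mean, so
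$$\operatorname{Var}Z\le2\,\mathbb EZ .$$

The variable $Y=y_i(Z)$ has mean $t_i$. The first two functionals in (11) give $|E_{i,0}(d)-1|\le0.01$ and $|\mathbb E[Y(1-Y)]|\le0.02$. The identity
$$t_i(1-t_i)=\mathbb E[Y(1-Y)]+\operatorname{Var}Y$$
shows first that $t_i(1-t_i)\ge-0.02$, and hence that $t_i\le2$. It follows that $\mathbb EZ=\mu(3i-2+t_i)\le3\mu N$ and $\operatorname{Var}Y\le6N/\mu=0.06$.

The same identity now gives $|t_i(1-t_i)|\le0.08$. So $t_i$ is within $0.16$ of some $\beta_i\in\{0,1\}$, and $|E_{i,1}(d)-\beta_i|\le0.2$. The third functional in (11) yields $|\sum_{i\in I}\beta_i-1|\le0.61$. The left side is an integer, so it is zero. This proves (a).

**Part B.** Let $\beta$ be a solution. Put
$$\psi_0(t)=(1+L^2t)(1+t/L)^2,\qquad \psi_1(t)=(1+Lt)^2(1+t/L^2),$$
$$f(s)=(1+s/L^{3N+1})^r\prod_{l=1}^N\psi_{\beta_l}(s/\tau_l)^\mu .$$
This is a product of $D$ factors $1+s/L^e$, where $1\le e\le3N+2$ and $e$ is not divisible by $3$. At $s=\tau_i$, one of the two terms of each factor therefore exceeds the other by a factor of at least $L$.

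The product of the larger terms of $\psi_{\beta_l}(s/\tau_l)$ is

- $(s/\tau_l)^3$ for $l<i$,
- $L^2(s/\tau_i)^{1+\beta_i}$ for $l=i$,
- $1$ for $l>i$.

The product of all the larger terms of $f$ is thus a monomial of degree $k_i=\mu(3i-2+\beta_i)$, whose value at $\tau_i$ is $\kappa_i$.

Consequently, the nonnegative weights $f_k\tau_i^k/\kappa_i$ have sum at most $(1+1/L)^D\le1+2D/L$, and the weight at $k_i$ is at least $1$. We have $y_i(k_i)=\beta_i$, and $|y_i(k)|\le D$ for $0\le k\le D$. Hence
$$|E_{i,m}(f)-\beta_i^m|\le2D^3/L,\qquad m=0,1,2 .$$
Likewise $|f(1)-1|\le2D/L$. Each functional in (11) has at most four terms, and it vanishes when $E_{i,m}(f)$ and $f(1)$ are replaced by $\beta_i^m$ and $1$. This proves (b). ∎

**Theorem 2.** *Fix an integer $r\ge0$ and $\theta\in(0,1)$. Consider agents with rational data of total bit length $S$ that have one output and two actuators, one of them in outage. Suppose that $(A,B^r)$ is controllable, $\dim\mathcal V^*=r+1$, and Assumption 1 holds. The numbers of states and disturbance channels are unrestricted. Unless $\mathrm P=\mathrm{NP}$, neither of the following can be computed in polynomial time for all such agents:*

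*(a) a number between $\gamma_r$ and $2^{S^{1-\theta}}\gamma_r$;*

*(b) a rational recovery law of order $r$ with gain at most $2^{S^{1-\theta}}\gamma_r$.*

**Proof.** Given an instance of positive one-in-three SAT, form the agent of Lemma 2 from (11) and (12), with
$$\nu=r+1,\qquad Q=L^{7ND},\qquad\epsilon=Q^{-10}.$$
It has the structural properties in the theorem, as noted after (5). Part A establishes a gap, and Part B chooses $L$.

**Part A.** Define
$$\gamma^+=\frac{|a(0)|}{100\cdot22^D\,\epsilon},\qquad \gamma^-=\frac{9pD^3\,|a(0)|}{L\,\epsilon}.$$
By Lemmas 2(a) and 3(a), every recovery law of order $r$ with gain at most $\gamma^+$ yields a solution of the instance. If the law is rational, this solution is computed from $\Delta/\sigma^\nu$ in polynomial time. In particular, $\gamma_r\ge\gamma^+$ when there is no solution.

Suppose that a solution exists, and take $f$ from Lemma 3(b). The number $Q$ is admissible in Lemma 2(b), because $2^D\le Q$, $p\le L$, and
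$$\|a\|_1\le(2L^{3N})^D,\qquad \prod_i\lambda_i\le L^{(3N+2)D},\qquad |\ell_j(s^k)|\le16D^2L^{6ND}\quad(k\le2D).$$
Furthermore, $3Q^9\le1/(L\epsilon)$ and $|a(0)|\ge1$. Lemma 2(b) therefore gives $\gamma_r\le\gamma^-$.

**Part B.** The coefficients of $a$ are integers of modulus at most $Q$. The coefficients of $w_j$ have modulus at most $Q^4$, and their denominators divide $\mu^2\kappa_NQ^{10\nu}$. Hence $S\le\Pi\log_2L$, where $\Pi\ge1$ is a fixed polynomial in $N$, $M$ and $r$. The data are computable in time polynomial in $\Pi\log_2L$.

Take $L=2^b$, where $b$ is an integer, polynomially bounded in $N$ and $M$, such that
$$b^\theta>2\Pi,\qquad 2^{b/2}\ge900\,pD^3\,22^D .$$
Then $L\ge\max\{16D^2,p\}$, and
$$\frac{\gamma^+}{\gamma^-}=\frac{L}{900\,pD^3\,22^D}\ \ge\ 2^{b/2}\ >\ 2^{S^{1-\theta}} .$$
A number as in (a) is therefore below $\gamma^+$ exactly when the instance is solvable. A law as in (b) yields a solution whenever one exists. Either would decide the problem in Fact 2. ∎

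### C. Scope of the Results and Analysis

**Case I: The static design of [1].** Corollary 1 shows that no choice of static gains guarantees a bounded ratio to $\gamma^\star$, already for $n=2$. Theorem 2 with $r=0$ concerns the weaker benchmark $\gamma_0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time replacement for the LMI of [1] can guarantee even the ratio $2^{S^{1-\theta}}$ to that benchmark.

**Case II: Other orders.** Consider the agents that satisfy Assumption 1 and $\dim\mathcal V^*\le\nu$. For $r\ge\nu$, output matching costs nothing, and the optimization is the usual $H_\infty$ state feedback LMI. For every $r<\nu$, the worst-case cost is unbounded and the optimization is hard in the sense of Theorem 2. The performance threshold and the complexity threshold therefore coincide.

**Case III: Limitations.** The bounds are worst-case bounds, and a particular agent may need fewer states. Time-varying and nonlinear laws are not covered. Theorem 2 assumes exact matching and uses widely separated time scales, so it does not establish strong NP-hardness. It also leaves open the case of a single disturbance channel.

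## IV. An Illustrative Example

For $n=2$, the agent of Theorem 1 is
$$A=\begin{bmatrix}-\epsilon&0\\0&1\end{bmatrix},\quad B=\begin{bmatrix}1&0\\1&1\end{bmatrix},\quad B^r=\begin{bmatrix}1\\1\end{bmatrix},\quad B_\omega=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}0&1\end{bmatrix}.$$

**Scenario 1: Static recovery.** By Lemma 1 and $U(1)=-1$, every static recovery law has $U=-(1+\alpha)/(s+\alpha)$ for some $\alpha>0$. Every such $\alpha$ is realized by $u=v_1+v_2-(1+\alpha)z$. The gain is attained at $s=0$ and equals
$$\frac1\alpha\sqrt{1+(1+\alpha)^2/\epsilon^2}.$$
Taking the infimum over $\alpha$ gives $\gamma_0=1/\epsilon$.

**Scenario 2: One controller state.** The law (7) with $r=1$ has $c=4/(1+\epsilon)$ and $q=s+3-c$. The transfer matrix from $\omega$ to $\xi$ is
$$\frac1{(s+1)^2}\begin{bmatrix}-c\\ s+3-c\end{bmatrix},$$
whose norm is at most $\sqrt{17}$ for all $\epsilon\in(0,1]$.

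For $\epsilon=0.01$, every static recovery law thus has gain above $100$. One controller state reduces the gain to less than $4.2$, and the output is still matched exactly.

## V. Conclusions

For LTI laws, and for agents that admit static recovery, $\dim\mathcal V^*$ controller states suffice to combine exact output recovery with the optimal $H_\infty$ level. In the worst case all of these states are needed. Each missing state can multiply the gain by an arbitrarily large factor, even under approximate matching. With one state missing, a nearly optimal exact recovery law is also NP-hard to find. Within this class of laws, a general performance guarantee for the architecture of [1] therefore requires adding controller states, and cannot come from better tuning of its static gains.
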